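# Uncomputable boundary layers and limits in optimal trajectory tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Löber showed that optimal tracking for a control-affine system is governed by linear equations when the regularization parameter $\varepsilon$ vanishes, provided a two-part linearizing assumption holds. For polynomial systems with rational data, we show that no algorithm extends the resulting optimal cost to the next order in $\varepsilon$, or to all systems that satisfy only one part of the assumption. Let $\alpha>0$ be any number that a program can approach from above. Such a number need not be computable. We construct a fully actuated system which satisfies the assumption and has optimal cost $\alpha\varepsilon+o(\varepsilon)$. If either part of the assumption is dropped, $\alpha$ occurs as the limiting cost itself. This happens with a single input, both for a bilinear system and for a system with constant input matrix and quartic drift. For a suitable $\alpha$, the limit is approached more slowly than at any computable rate. Degree four is sharp: for a constant input matrix, a drift of degree at most three, and a free terminal state, the limiting cost is computable.

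*Introduction.* A quadratic cost hardly notices a short, tall pulse. Take the system

$$\dot y=u,\qquad \dot z=y^4F(z). \tag{1}$$

A pulse in $y$ of height $H$ and duration $\sigma H^{-4}$ carries $z$ along the flow of $F$ for a time $\sigma$, but adds only $\sigma H^{-2}$ to $\int y^2dt$. If the control is free of charge, an arbitrarily long evolution of $z$ fits into an arbitrarily short time at an arbitrarily small price. One may ask how far tracking problems with cheap control can be solved in spite of this mechanism.

In this letter, we show that the mechanism obstructs three natural extensions of the solution found by Löber [1]. Cheap control is well understood for linear systems [2]. The closest nonlinear results are due to Guerra and Sarychev [3]. They proved that regularized costs converge to the unregularized one. They also bounded the necessary control effort by a power of the accuracy for linear systems, for driftless systems and, under further hypotheses, for commuting inputs.

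Undecidability is known for questions that involve unbounded time or an unbounded number of steps. Examples are the long-time behavior and stability of polynomial differential equations [4–6], matrix-exponential equations [7], digitized quantum control [8], and approximate values of probabilistic automata [9]. Here the horizon is fixed, every state component is penalized, and only an approximate value is sought. A computation must therefore run without being charged for, and the control must not profit from tampering with it.

The task considered in [1] is to minimize

$$\frac12\int_0^T(x-x_d)^TS(x-x_d)\,dt+\frac{\varepsilon^2}{2}\int_0^T|u|^2dt \tag{2}$$

subject to

$$\dot x=R(x)+B(x)u,\qquad x(0)=x_0,\qquad x(T)=x_1. \tag{3}$$

Here $x\in\mathbb R^n$ and $u\in\mathbb R^p$, the matrix $S$ is symmetric positive definite, and $B(x)$ has rank $p$ everywhere. By a *problem* we mean an instance in which $R$, $B$ and $x_d$ are polynomials and all data are rational. The terminal state is *free* if the last condition in Eq. (3) is omitted. A control $u\in L^2$ is admissible if Eq. (3) has a solution on $[0,T]$. The infimum of (2) over admissible controls is denoted by $J_\varepsilon$. As $\varepsilon\to0$ it decreases to $J_0$, the cost of what [1] calls the limit of realizability.

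Put $\Omega=B(B^TSB)^{-1}B^T$ and $Q=1-\Omega S$. The *linearizing assumption* has two parts. First, $\Omega$ is constant. Second, $QR(x)=Q(\mathcal Ax+b)$ for a constant matrix $\mathcal A$ and vector $b$. Under this assumption, the problem with $\varepsilon=0$ reduces to linear equations. For $\varepsilon>0$, Ref. [1] adds boundary layers of width $\varepsilon$ to obtain a *composite solution*.

*Encoding a real number.* A real number is *computable* if a program approximates it to any prescribed accuracy. It is *right-computable* if a program lists all rationals above it. The second class is larger. For instance, it contains the sum of $4^{-j}$ over all $j$ such that the $j$th Turing machine never halts.

We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [10]. It provides an integer polynomial $U(e;k_1,\dots,k_m)$ with the following property. From a program listing a set $\mathcal G\subset\mathbb N^2$, one can compute an integer $e$ such that $(k_1,k_2)\in\mathcal G$ if and only if $U(e;k)=0$ for some $k_3,\dots,k_m\in\mathbb N$. Here $0\in\mathbb N$.

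Given a right-computable $\gamma\in[0,1)$, take $\mathcal G=\{(i,j):i/(j+1)>\gamma\}$ and set

$$g_1(k)=k_2+1,\qquad g_2(k)=k_1+(k_2+1)\,U(e;k)^2.$$

Where $U\ne0$ we have $g_2/g_1\ge1$. On the zeros of $U$, the ratio takes exactly the rational values above $\gamma$. Hence

$$\inf_{k\in\mathbb N^m}g_2(k)/g_1(k)=\gamma. \tag{4}$$

Following a standard device of automata theory [11], let $v(k)\in\mathbb R^d$ list all monomials in $k$ of degree at most $2\deg U+1$. There are integer matrices $M_1,\dots,M_m$ and $L$ with

$$M_iv(k)=v(k+e_i),\qquad Lv(k)=g(k)=(g_1(k),g_2(k))^T, \tag{5}$$

where $e_i$ is the $i$th unit vector. The vectors $v(k)$ span $\mathbb R^d$, the vectors $g(k)$ span $\mathbb R^2$, and $|v(0)|=1$. The numbers $m$ and $d$ do not depend on $\gamma$. Consequently, the state dimensions in Theorems 1 and 2 do not depend on $\alpha$.

*The next order under the linearizing assumption.* The assumption holds whenever $p=n$, because then $\Omega=S^{-1}$ and $Q=0$. The solution for $\varepsilon=0$ is simply $x=x_d$ on $(0,T)$. Even in this case, the first correction to the cost cannot be computed.

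**Theorem 1.** *Let $\alpha>0$ be right-computable. There is a problem with $p=n$, $S=1$ and $x_d=x_1=0$ such that*

$$J_\varepsilon=\alpha\varepsilon+o(\varepsilon),$$

*whether the terminal state is fixed or free. Its composite solution costs at least $4\alpha\varepsilon+o(\varepsilon)$. Along any trajectories of cost $J_\varepsilon+o(\varepsilon)$, the maximum of $|x|$ tends to infinity as $\varepsilon\to0$.*

To write down the system, choose a positive integer $\Lambda\ge\max_i\|M_i\|$ and put $N_i=M_i/\Lambda$. Let $\ell_1,\ell_2$ be the rows of a positive rational multiple of $L$ with $|\ell_1|+|\ell_2|\le1/2$. For $z=(a,b,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, define

$$\begin{aligned}
F_i&=(0,\;N_ia-b,\;0)\quad(1\le i\le m), & F_{m+1}&=(b-a,\;0,\;0),\\
F_{m+2}&=(v(0)-a,\;0,\;0), & F_{m+3}&=(-a,\;-b,\;\ell_2a-w\,\ell_1a).
\end{aligned} \tag{6}$$

The state is $x=(y,z)$ with $y\in\mathbb R^{m+3}$. Up to a constant factor in $B$, the system is

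$$\dot y=\beta(|y|)\,u_1,\qquad \dot z=\sum_jy_j^4F_j(z)+u_2,\qquad \beta(r)=16(1+r^2)^2. \tag{7}$$

We take $T=1$, $y(0)=0$ and $z(0)=z_0=(0,0,1)$.

The composite solution keeps $y=a=b=0$ and lets $w=e^{-t/\varepsilon}$. It is cheaper to send $y$ far out and back. While $y$ is large, the drift evaluates $g$ in the registers $a$ and $b$, and lowers $w$ to $\gamma$ at no cost. The control $u_2$ can falsify the registers. However, the maps $N_i$ do not amplify errors, much as in a probabilistic automaton, and reading the registers erases them. Appendix A shows that falsification does not pay.

*Dropping one part of the assumption.* A linear drift satisfies the second part of the linearizing assumption, and a constant input matrix satisfies the first. With only one of them, already the leading order is lost.

**Theorem 2.** *Let $\alpha\ge0$ be right-computable. Each of the following classes contains a problem with $p=1$, $S=1$ and $J_0=\alpha$, whether the terminal state is fixed or free:*

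*(i) $R$ is linear and $B$ is affine in $x$;*

*(ii) $B$ is constant and $R$ has degree four.*

**Corollary.** *For either class, with fixed or free terminal state, the following statements hold.*

*(a) No algorithm distinguishes problems with $J_0=0$ from problems with $J_0=1$.*

*(b) There is one problem such that, for every computable nonincreasing sequence of positive rationals $\delta_j\to0$,*

$$J_{1/j}-J_0\ge\delta_j\quad\text{for all but finitely many }j.$$

Both examples derive from a system of the form

$$\dot s=u,\qquad \dot z=Az+uCz+G(t,s). \tag{8}$$

The matrix $C$ expands one register, contracts another, and rotates a phase. Holding $s$ at a large positive or negative value transfers data between the registers with a large gain. The value of $s$ modulo $2\pi$ selects the matrix $M_i$ that is applied. No control can produce a false result, because an invariant cone contains the state. The source $G$ starts the computation and later serves to meet the terminal condition. See Appendices B and C for the proofs.

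*Cubic systems.* For a free terminal state, Theorem 2 is optimal both in its class of numbers and in the degree in (ii).

**Theorem 3.** *Consider problems with a free terminal state that have an admissible control.*

*(a) The number $J_0$ is right-computable.*

*(b) If $B$ is constant and $\deg R\le3$, an algorithm computes $J_0$ from the data to any prescribed accuracy.*

The proof in Appendix D first finds directions in which the state can jump at no cost. This is the saturation argument of Jurdjevic and Kupka [12], with the cost taken into account. For a cubic drift, the cost bounds all remaining components. The free components then act as unbounded controls that enter at most quadratically, and they can be compactified by homogenization, as for instance in [13].

*Conclusions.* Under the linearizing assumption, the unregularized problem is linear. For general polynomial systems, neither the term of order $\varepsilon$ under this assumption nor the leading term under half of it can be obtained by any algorithm. Theorem 1 also shows that the composite solution need not approximate the global optimum uniformly. The drift in Eq. (7) is absent from the inner equations of [1], yet it changes the optimal cost of the boundary layer. The corollary excludes power laws like those of [3] for general single-input tracking problems.

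Our examples have a large state dimension and are not meant as physical models. Theorem 1 uses many inputs and a state-dependent input matrix. It makes no statement about the two-dimensional examples of [1].

# Supplemental Material

We repeatedly use that the minimum of a computable function over a product of closed balls and spheres with computable radii is computable, uniformly in the data [14].

## Appendix A: The cost of the boundary layer

For $E>0$, define

$$\tau_E=\int_0^\infty\frac{dr}{\beta(r)\sqrt{r^2+E}},\qquad I_E=\int_0^\infty\frac{\sqrt{r^2+E}}{\beta(r)}\,dr,$$

$$\Phi(E)=I_E-\tfrac12E\tau_E+\tfrac12\tanh\tau_E,\qquad \kappa=\inf_{E>0}\Phi(E). \tag{S1}$$

The map $E\mapsto\tau_E$ is a decreasing bijection of $(0,\infty)$ onto itself. We have $\kappa\le\Phi(1)\le I_1=1/16$. Since $E\tau_E\le I_E$, the function $\Phi$ exceeds $1/4$ for very small and very large $E$. Thus $\kappa$ is a minimum over a compact interval, and it is computable. We also note that

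$$\int_0^\infty\frac{r\,dr}{\beta(r)}=\frac1{32},\qquad \int_1^\infty\frac{r\,dr}{\beta(r)}=\frac1{64}. \tag{S2}$$

For $\gamma\le1/4$, we prove that the system (7) satisfies

$$\lim_{\varepsilon\to0}\frac{J_\varepsilon}{\varepsilon}=K:=\kappa+\frac1{32}+\frac{\gamma^2}2\le\frac18. \tag{S3}$$

Pass to the time $\tau=t/\varepsilon$ and rename $\varepsilon u$ as $u$. The cost divided by $\varepsilon$ becomes $\frac12\int_0^{1/\varepsilon}(|x|^2+|u|^2)d\tau$, and the dynamics become

$$y'=\beta(|y|)u_1,\qquad z'=\varepsilon\sum_jy_j^4F_j(z)+u_2. \tag{S4}$$

It suffices to prove the upper bound for a fixed terminal state and the lower bound for a free one.

**Upper bound.** We first show that forward flows of the $F_j$ lead from any point $(0,0,w)$ arbitrarily close to $(0,0,\gamma)$. The closure of the set reachable by these flows is invariant under them, so we may run each flow for infinite time.

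Fix $k$ and put $\hat a=\Lambda^{-(k_1+\dots+k_m)}v(k)$. The flow of $F_{m+2}$ sets $a=v(0)$. The flow of $F_i$ followed by that of $F_{m+1}$ replaces $a$ by $N_ia$. In this way we obtain $a=\hat a$ without changing $w$. The flow of $F_{m+3}$ then clears $a$ and $b$, and multiplies $w-g_2(k)/g_1(k)$ by $e^{-\ell_1\hat a}<1$. Repeating this cycle and using Eq. (4) proves the claim.

Fix $E$ and $\delta>0$. For each small $\varepsilon$, we build a trajectory in three stages, with a radius $Y$ that is chosen last.

First, take

$$y=re_1,\qquad r'=\beta(r)\sqrt{r^2+E},\qquad a=b=0,\qquad w=\frac{\cosh(\tau_E-\tau)}{\cosh\tau_E},$$

until $r=Y$. The drift vanishes because $F_1(0,0,w)=0$. This stage lasts less than $\tau_E$ and costs at most $\Phi(E)$. As $Y\to\infty$, it ends with $w\to1/\cosh\tau_E$.

Second, choose a finite sequence of flows that leads from $(0,0,1/\cosh\tau_E)$ to within $\delta/2$ of $(0,0,\gamma)$, and set $u_2=0$. Holding $y=Ye_j$ for a time $\sigma/(\varepsilon Y^4)$ runs $F_j$ for a time $\sigma$, at a cost $O(Y^{-2})$. Between holds, move $y$ along the sphere $|y|=Y$ in a time $Y^{-5}$. Such a move needs $u_1=O(Y^2)$, so its cost and its effect on $z$ are $O(Y^{-1})$. End at $y=Ye_1$. For large $Y$, this stage has duration and cost below $\delta$, and it ends within $\delta$ of $z=(0,0,\gamma)$.

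Third, take $u=-x$. By Eq. (S2), the component $y$ costs at most $1/32$. Only $F_1$ is active, and $\|N_1\|\le1$. Therefore $|w|$ and $\max(|a|,|b|)$ decay at least like $e^{-\tau}$, and $z$ costs at most $\gamma^2/2+O(\delta)$. Since $r'\le-16(r+r^5)$, the state at time $1/\varepsilon-1$ tends to zero with $\varepsilon$, uniformly in $Y$. A straight line to the origin during the last unit of time costs $o(1)$.

As $E$ and $\delta$ are arbitrary, $\limsup J_\varepsilon/\varepsilon\le K$.

**Lower bound.** Consider any trajectory of Eq. (S4) with cost at most $1/4$, and fix $Y>1$. Below, $o(1)$ refers to $\varepsilon\to0$ at fixed $Y$, uniformly over these trajectories. The constants in $O(Y^{-2})$ are absolute. Over the times at which $|y|\le Y$ and $|z|\le2$, the norm of the drift has integral $O(\varepsilon Y^2\int|y|^2d\tau)=o(1)$.

*The way out.* Let $\tau_1$ be the first time at which $|y|=Y$ or $|z-z_0|=1/2$. It exists for small $\varepsilon$, since otherwise the cost is at least $1/(8\varepsilon)$. The second alternative would cost at least

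$$\int_0^{\tau_1}|z||u_2|\,d\tau\ge\int_0^{1/2}(1-r)\,dr-o(1)=\frac38-o(1).$$

Hence, for small $\varepsilon$,

$$|y(\tau_1)|=Y,\qquad |z(\tau_1)-z_0|<1/2. \tag{S5}$$

From $\int_0^{\tau_1}|u_1|d\tau\ge\int_0^1dr/\beta$ and the Cauchy–Schwarz inequality, $\tau_1$ is bounded below by an absolute constant. The number $E$ with $\tau_E=\tau_1$ is thus bounded above. Integrating

$$\tfrac12(|y|^2+|u_1|^2)\ge\sqrt{|y|^2+E}\;\frac{|y'|}{\beta(|y|)}-\tfrac12E$$

shows that $y$ costs at least $I_E-E\tau_E/2-O(Y^{-2})$ on $[0,\tau_1]$.

Let $u_w$ be the last component of $u_2$, and put $\pi=\tanh(\tau_1-\tau)$. Up to a drift term with integral $o(1)$,

$$(\tfrac12\pi w^2)'=\tfrac12(\pi w+u_w)^2-\tfrac12(w^2+u_w^2).$$

So $w$ costs at least $\frac12\tanh\tau_E-o(1)$. Altogether, the cost $c_1$ of $[0,\tau_1]$ obeys

$$c_1\ge\kappa-O(Y^{-2})-o(1). \tag{S6}$$

*The way back.* There is a time $\tau_3$ with $|x(\tau_3)|^2\le\varepsilon$, and necessarily $\tau_3>\tau_1$. Let $\tau_2\ge\tau_1$ be the last time before $\tau_3$ with $|y|=Y$. The cost density is at least $|y||u_1|+|z||u_2|$. We bound the first term by Eq. (S2) and compare the second with the derivative of $\frac12\min(|z|,1)^2$. The cost $c_3$ of $[\tau_2,\tau_3]$ then obeys

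$$c_3\ge\frac1{32}+\frac12\min(|z(\tau_2)|,1)^2-O(Y^{-2})-o(1). \tag{S7}$$

*The middle part.* It remains to show that the cost $c_2\le1/4$ of $[\tau_1,\tau_2]$ satisfies

$$c_2+\tfrac12\min(|z(\tau_2)|,1)^2\ge\tfrac12\gamma^2-O(Y^{-2}). \tag{S8}$$

If $|y|\le1$ somewhere in this interval, Eq. (S2) gives $c_2\ge1/32-O(Y^{-2})$, which suffices because $\gamma\le1/4$. Otherwise, $\int_{\tau_1}^{\tau_2}|u_2|d\tau\le c_2$.

Let $\mathcal C$ be the closed convex hull of $0$ and all vectors $\Lambda^{-(k_1+\dots+k_m)}v(k)$. It lies in the unit ball, and $N_i\mathcal C\subset\mathcal C$. By Eq. (4),

$$0\le\ell_1a\le\tfrac12,\qquad \ell_2a\ge\gamma\,\ell_1a\qquad(a\in\mathcal C). \tag{S9}$$

We measure the error in the registers by

$$D(z)=\max\{\operatorname{dist}(a,\mathcal C),\operatorname{dist}(b,\mathcal C)\}.$$

This function is convex and 1-Lipschitz. It satisfies $D(z+F_j(z))\le D(z)$ for $j\le m+2$, and $D(z+F_{m+3}(z))=0$. The directional derivative of a convex function along $F$ is sublinear in $F$ and is at most $D(z+F)-D(z)$. Writing $u_2=(u_{ab},u_w)$, we obtain almost everywhere

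$$D'\le-\varepsilon y_{m+3}^4D+|u_{ab}|. \tag{S10}$$

Together with Eq. (S5), this gives $D\le3/4$ on $[\tau_1,\tau_2]$.

Put $\Delta=\max(\gamma+D-w,0)$. At $\tau_1$ we have $D+1-w\le\sqrt2\,|z-z_0|<3/4$, so $\Delta(\tau_1)=0$. Suppose that $\Delta>0$ and $w\ge-1$ at some time. Then $w-\gamma<D$ and $|w|\le1$. Applying Eq. (S9) to the point of $\mathcal C$ nearest to $a$ yields

$$w\,\ell_1a-\ell_2a\le\tfrac12\max(w-\gamma,0)+\tfrac12D\le D.$$

By Eq. (S10), the drift therefore cannot increase $\Delta$, and $\Delta'\le|u_{ab}|+|u_w|\le\sqrt2|u_2|$. Thus $\Delta\le\sqrt2c_2<1$ as long as $w\ge-1$. Because $w\ge-\Delta$, this holds on the whole interval. It follows that $w(\tau_2)\ge\gamma-\sqrt2c_2$, and hence

$$\tfrac12\min(|z(\tau_2)|,1)^2\ge\tfrac12\gamma^2-\sqrt2\,\gamma c_2\ge\tfrac12\gamma^2-c_2.$$

This proves Eq. (S8). Adding Eqs. (S6)–(S8), and letting first $\varepsilon\to0$ and then $Y\to\infty$, completes the proof of Eq. (S3).

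**Proof of Theorem 1.** Choose a rational $\vartheta>0$ such that $\alpha/\vartheta-\kappa-1/32$ lies in $(0,1/32)$, and call this number $\gamma^2/2$. Since $\kappa$ is computable, $\gamma\in(0,1/4)$ is right-computable. Replacing $B$ by $B/\vartheta$ turns $J_\varepsilon$ into $J_{\vartheta\varepsilon}=\alpha\varepsilon+o(\varepsilon)$. The composite solution costs $\vartheta\varepsilon/2+o(\varepsilon)$, and $\alpha=\vartheta K\le\vartheta/8$. The last assertion of the theorem follows from Eq. (S5), since $Y$ is arbitrary. ∎

## Appendix B: Systems with a single input

**Construction.** Choose a positive integer $W$ with $W^2>4\alpha$, and define $\gamma\in[0,1)$ by

$$\frac{W^2\gamma^2}{1+\gamma^2}=2\alpha. \tag{S11}$$

This $\gamma$ is right-computable, so Eqs. (4) and (5) apply.

The angles $\theta_j=2\arctan j$, $j\in\mathbb N$, have rational sines and distinct rational cosines. For $0\le j\le N$, put

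$$\varphi_j^N(s)=\prod_{0\le i\le N,\;i\ne j}\left(\frac{\cos s-\cos\theta_i}{\cos\theta_j-\cos\theta_i}\right)^2.$$

These are nonnegative trigonometric polynomials with rational coefficients, and $\varphi_j^N(\theta_i)=\delta_{ij}$ for $i\le N$. Let

$$f_N(s)=(1,\cos s,\sin s,\dots,\cos2Ns,\sin2Ns)^T.$$

Then $f_N'=\mathsf J_Nf_N$ for a skew-symmetric integer matrix $\mathsf J_N$. Abbreviate $f=f_m$ and $\mathsf J=\mathsf J_m$, and write $\varphi_i^m(s)=f(s)^Th_i$ with rational vectors $h_0,\dots,h_m$.

For $z=(a,b,w)$ in $Z=\mathbb R^{d\times(4m+1)}\times\mathbb R^d\times\mathbb R^2$, define

$$Az=\Big(bf(0)^T,\;\sum_{i=1}^mM_iah_i,\;Lah_0\Big),\qquad Cz=(a+a\mathsf J^T,\,-b,\,-w). \tag{S12}$$

For $V\in\mathbb R^d$, we have

$$e^{sC}(Vf(\theta)^T,b,w)=(e^sVf(\theta+s)^T,\,e^{-s}b,\,e^{-s}w). \tag{S13}$$

Let $\mathcal K$ be the closed convex cone generated by

$$(v(k)f(\theta)^T,0,0),\qquad(0,v(k),0),\qquad(0,0,g(k)),\qquad k\in\mathbb N^m,\ \theta\in\mathbb R. \tag{S14}$$

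Equations (5), (S12) and (S13) give $A\mathcal K\subset\mathcal K$, and $e^{sC}\mathcal K=\mathcal K$ for all real $s$.

The vectors $f(\theta_j)$ span $\mathbb R^{4m+1}$, because a nonzero trigonometric polynomial has finitely many zeros per period. We can thus select a basis $q_1,\dots,q_\nu$ of $Z$ among the generators (S14) with $\theta\in\{\theta_j\}$. We take $q_1=(0,v(0),0)$.

Relabel the angles $\theta_{m+1},\dots,\theta_{m+2\nu}$ as $\theta_j^\pm$, $1\le j\le\nu$. Put $N=m+2\nu$, and let $\psi_j^\pm$ be the polynomial $\varphi^N$ that belongs to $\theta_j^\pm$. By Eq. (S13), the vector $e^{\theta_j^\pm C}q_j$ has a positive multiple $q_j^\pm$ with rational entries. The source in Eq. (8) is

$$G(t,s)=\sum_{j=1}^\nu\left[\psi_j^+(s)\,q_j^++(1-t)\,\psi_j^-(s)\,q_j^-\right]. \tag{S15}$$

To make Eq. (8) bilinear, adjoin the states $o_1=f_N(s)$ and $o_2=(1-t)f_N(s)$. They obey

$$\dot o_1=u\,\mathsf J_No_1,\qquad \dot o_2=-o_1+u\,\mathsf J_No_2,$$

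and $G$ is a linear function of $(o_1,o_2)$ with rational coefficients. For $x=(s,o_1,o_2,z)$, we obtain

$$\dot x=\mathcal Ax+u(\mathcal Bx+e_1). \tag{S16}$$

The input vector never vanishes, since its first component is $1$. We take $T=2$, $z_d=(0,0,(W,0)^T)$, and

$$x_0=(0,f_N(0),f_N(0),0),\quad x_d(t)=(0,f_N(0),(1-t)f_N(0),z_d),\quad x_1=x_d(2).$$

This is the problem of class (i). The problem of class (ii) has one more state $y$, whose initial, terminal and desired values are zero:

$$\dot y=u,\qquad \dot x=\mathcal Ax+y^3(\mathcal Bx+e_1). \tag{S17}$$

In both cases, the Goh transformation [15] $\zeta=e^{-sC}z$ gives

$$\dot\zeta=e^{-sC}\left(Ae^{sC}\zeta+G(t,s)\right),\qquad\zeta(0)=0. \tag{S18}$$

**Lower bound.** For $t\le1$, the source lies in $\mathcal K$. All Picard iterates of Eq. (S18) then lie in $\mathcal K$, and so do $\zeta$ and $z$. By Eq. (4), we have $w_2\ge\gamma w_1$ on $[0,1]$. The point of this half-plane nearest to $(W,0)$ is

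$$w_*=\frac{W}{1+\gamma^2}\,(1,\gamma).$$

Its squared distance from $(W,0)$ is $2\alpha$, by Eq. (S11). Hence $J_0\ge\alpha$, even for a free terminal state.

**Running the computation.** We temporarily allow step functions $s(t)$ in Eq. (S18). The state is recovered from $z=e^{sC}\zeta$ and the formulas for $o_1,o_2$. The tracking cost density is bounded by a constant times $1+s^2+|z|^2$.

For a point $\zeta$, take the infimum of $\int(1+s^2+|z|^2)dt$ over step functions that start at $t=0$ and steer the origin to within $\delta$ of $\zeta$. Let $c(\zeta)$ be its limit as $\delta\to0$. The function $c$ is lower semicontinuous. Call $\zeta$ *available* if $c(\lambda\zeta)=0$ for all $\lambda>0$. In the following, $l$ is an integer that tends to infinity.

First, hold $s=\theta_1^++2\pi l$ for a time $\lambda e^{-s}$. At the end, $z=\lambda e^{-s}q_1^++O(e^{-2s})$, so $\zeta=\lambda q_1^++O(e^{-s})$. The cost is $O(s^2e^{-s})$. Thus $(0,v(0),0)$ is available.

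Next, let $s$ be congruent to one of $\theta_0,\dots,\theta_m$ modulo $2\pi$. Then $G=0$, and Eq. (S18) for $\zeta=(\bar a,\bar b,\bar w)$ reads

$$\dot{\bar a}=e^{-2s}\,\bar bf(-s)^T,\qquad \dot{\bar b}=e^{2s}\sum_{i=1}^mM_i\bar a\,e^{s\mathsf J^T}h_i,\qquad \dot{\bar w}=e^{2s}L\bar a\,e^{s\mathsf J^T}h_0. \tag{S19}$$

By continuous dependence on initial data, holding such a value raises $c$ by at most the cost of the hold. Hold it for a time $(\lambda/\rho)e^{-2|s|}$, where $\lambda,\rho>0$. In the time variable $e^{2|s|}t$, the coefficients of Eq. (S19) converge as $l\to\infty$, with the following results.

| $s$ | initial point | limiting end point |
|---|---|---|
| $-2\pi l$ | $(0,\rho V,0)$ | $(\lambda Vf(0)^T,\rho V,0)$ |
| $\theta_i+2\pi l$, $1\le i\le m$ | $(\rho Vf(0)^T,0,0)$ | $(\rho Vf(0)^T,\lambda M_iV,0)$ |
| $2\pi l$ | $(\rho Vf(0)^T,0,0)$ | $(\rho Vf(0)^T,0,\lambda LV)$ |

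We have $|z|^2=e^{2s}|\bar a|^2+e^{-2s}(|\bar b|^2+|\bar w|^2)$. In each row, the limiting cost is therefore at most $\lambda\rho|V|^2|f(0)|^2$. Now let $\rho\to0$ and use lower semicontinuity. If $(0,V,0)$ is available, we find that $(Vf(0)^T,0,0)$, $(0,M_iV,0)$ and $(0,0,LV)$ are available too. By induction, every $(0,0,g(k))$ is available. Equation (4) then gives

$$c(0,0,w_*)=0. \tag{S20}$$

For $s=0$, every point $(0,0,w)$ is stationary, and $s,o_1,o_2$ have their desired values. Resting at $(0,0,w_*)$ costs $\alpha$ per unit time.

At a time $t'\in(1,3/2)$, the two kinds of terms in Eq. (S15) have opposite signs. Two of the $q_j$ span the $w$-plane, and $A$ annihilates this plane. Holding $s=\theta_j^\pm+2\pi l$ for a time $O(e^{-s})$ thus adds any prescribed real multiple of such a $q_j$ to $\zeta$, at a cost that tends to zero. In particular, we can pass from $(0,0,w_*)$ to $z_d$.

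Given $\delta>0$, first choose $t'$ close to $1$, then this passage, and then a sufficiently cheap and accurate initial maneuver from Eq. (S20). Put $s=0$ at all other times. The resulting step function has tracking cost below $\alpha+\delta$, and

$$s=0,\qquad|\zeta-z_d|\le\delta\qquad\text{on }[3/2,2]. \tag{S21}$$

**Meeting the terminal condition.** Write $e^{-\theta_j^\pm C}q_j^\pm=q_j/\mu_j^\pm$ with $\mu_j^\pm>0$. Let $\xi=\sum_j\xi_jq_j$ with $|\xi|\le3\delta$. Replace the end of the step function by $2\nu$ consecutive holds at the angles $\theta_j^\pm$, of durations $\mu_j^\pm\max(\pm\xi_j,0)$.

These holds last $O(\delta)$ and cost $O(\delta)$, with constants independent of $\delta$. During them, $\zeta-z_d=O(\delta)$ and $1-t=-1+O(\delta)$. Since $Ae^{sC}z_d=0$, Eqs. (S18) and (S21) give, for small $\delta$,

$$|\zeta(2)-z_d-\xi|\le\delta+O(\delta^2)\le2\delta. \tag{S22}$$

Now insert a ramp of duration $\eta$ between any two consecutive holds, including holds of length zero. Also insert ramps from $s=0$ at the start and to $s=0$ at the end. Shorten the last rest period to keep $T=2$. On a ramp of height $\Delta s$ that starts at $t_r$, put

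$$\dot s=y^3,\qquad y=(\Delta s/\eta)^{1/3}\,\chi\big((t-t_r)/\eta\big).$$

Here $\chi\ge0$ is smooth and supported in $[0,1]$, with $\int\chi^3=1$. Put $y=0$ off the ramps. This defines true trajectories of Eq. (S16), with $u=y^3$, and of Eq. (S17), with $u=\dot y$. Moreover, $\int y^2dt=O(\eta^{1/3})$.

As $\eta\to0$, the new functions $s$ stay bounded and converge to the step functions in $L^1$, uniformly in $\xi$. For small $\eta$, the cost is therefore at most $\alpha+O(\delta)$, and the left side of Eq. (S22) is at most $3\delta$. The continuous map $\xi\mapsto\xi+z_d-\zeta(2)$ sends the ball $|\xi|\le3\delta$ into itself. At a Brouwer fixed point, $\zeta(2)=z_d$. Since $s(2)=y(2)=0$, the terminal condition holds exactly. Hence $J_0\le\alpha$, which proves Theorem 2. ∎

## Appendix C: Undecidability and slow convergence

Given a Turing machine, put $\alpha=0$ if it halts and $\alpha=1$ otherwise. Take $W=3$. A program that lists the rationals above $\gamma$ can be written down from the machine, and all further choices in Appendix B are effective. This proves part (a) of the corollary.

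For part (b), let $\alpha_j$ be the value of $J_{1/j}$ for Eq. (S16) or (S17) with a free terminal state. The value for a fixed terminal state is at least as large, so it suffices to bound $\alpha_j$.

The sequence $\alpha_j$ is computable. Indeed, comparison with $u=0$ restricts $\|u\|_{L^2}$ to a computable range. Averaging $u$ over $N$ equal subintervals does not increase this norm, and it changes the primitive of $u$ by $O(\|u\|_{L^2}N^{-1/2})$ uniformly. By Eq. (S18) and Gronwall's inequality, the state is a Lipschitz function of this primitive on bounded sets, with computable constants. Up to a computable error that vanishes as $N\to\infty$, the number $\alpha_j$ is thus the minimum of a computable function over a ball in $\mathbb R^N$.

Let $\alpha$ be one minus Chaitin's halting probability. This number is right-computable and Martin-Löf random. By Solovay's characterization of randomness, it belongs to only finitely many members of any computable sequence of rational intervals with finite total length [16].

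Let $j_k$ be the first index with $\delta_{j_k}\le2^{-k}$. Suppose that $\alpha_j-\alpha<\delta_j$ for some $j$ with $j_k\le j<j_{k+1}$. Since $\alpha_j$ decreases to $\alpha$,

$$\alpha\in\left[\alpha_{j_{k+1}}-2^{-k},\;\alpha_{j_{k+1}}\right].$$

We can compute rational open intervals of length $2^{2-k}$ that contain these intervals. The supposition can therefore hold for only finitely many $k$, and hence for only finitely many $j$. ∎

## Appendix D: Computing the limit for cubic systems

**Approximation from above.** Near an admissible control, the solution of Eq. (3) exists on $[0,T]$ and depends continuously on $u\in L^1$. For a free terminal state, $J_0$ is thus the infimum over admissible rational step controls. For a polynomial initial value problem with computable data, the solution is computable on its maximal interval, and one can list the rational times in that interval [17]. We can consequently list the admissible rational step controls and compute their costs. This proves Theorem 3(a).

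**Free jumps.** Let $B$ be constant and $\deg R\le3$, and let $R_3$ be the homogeneous cubic part of $R$. Call a vector $v$ a *free jump* if the following holds for every $x$ and $\delta>0$: some trajectory leads from $x$ to within $\delta$ of $x+v$, and the integral of $1+|x(t)|^2$ along it is below $\delta$. Sums of free jumps are free. Short pulses of the control show that all vectors in $V_0=\operatorname{range}B$ are free.

Suppose that a subspace $V_j$ consists of free jumps, and let $v\in V_j$. Jump by $Hv$, wait for a time $H^{-3}$ with $u=0$, and jump by $-Hv$. During the wait, $R=H^3R_3(v)+O(H^2)$. The wait thus displaces the state by $R_3(v)+O(1/H)$ at a cost $O(1/H)$. Hence $R_3(v)$ is free. Since $R_3(\lambda v)=\lambda^3R_3(v)$, all vectors in

$$V_{j+1}=V_j+\operatorname{span}R_3(V_j)$$

are free. These subspaces are computable by rational linear algebra. They stabilize at a subspace $V$ with $R_3(V)\subset V$.

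**The reduced problem.** Write $x=y+z$ with $y\in V$ and $z\in V^\perp$. Then

$$\dot z=F(y,z), \tag{S23}$$

where $F$ is the orthogonal projection of $R(y+z)$ onto $V^\perp$. Every cubic monomial in $F$ contains a component of $z$. Hence $F$ is at most quadratic in $y$, and

$$|F(y,z)|\le c_0(1+|y|^2+|z|^2)(1+|z|) \tag{S24}$$

with a computable constant $c_0$. Let $I$ be the infimum of the tracking cost when $y\in L^2$ is treated as the control in Eq. (S23). Clearly, $I\le J_0$.

Conversely, consider a solution $(y,z)$ of Eq. (S23). Since $F$ is at most quadratic in $y$, Gronwall's inequality shows that $z$ depends continuously on $y\in L^2$. We may therefore take $y$ to be a step function. Divide $[0,T]$ into intervals of length $h$. At the start of each, use a free jump with $\delta=h^2$ to bring the $V$-component of the true state to $y(t)$, and then put $u=0$.

As long as the $V^\perp$-component is within distance $1$ of $z$, the $V$-component drifts by $O(h)$ between jumps. It thus differs from $y$ by $o(1)$ in $L^2$ as $h\to0$. The $V^\perp$-component solves Eq. (S23), so it differs from $z$ by $o(1)$ and never leaves that neighborhood. The costs converge, and $J_0=I$.

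**Computing $I$.** By part (a), we can find a rational $J_+>I$. Positive definiteness of $S$, Eq. (S24) and Gronwall's inequality give computable numbers $\Theta$ and $\varrho$ such that a cost of at most $J_+$ implies

$$\int_0^T(1+|y|^2+|z|^2)\,dt\le\Theta,\qquad\max|z|\le\varrho.$$

In $F$ and in the cost, replace $z$ by its radial projection onto the ball of radius $\varrho$. The same argument gives $|z|\le\varrho$ for the modified problem whenever its cost is at most $J_+$. Thus $I$ is unchanged.

Combine $t$, $z$ and the accumulated cost into a vector $\xi$. It obeys

$$\dot\xi=\Gamma(\xi)\mu(y), \tag{S25}$$

where $\mu(y)\in\mathbb R^D$ lists the monomials of degree at most two. For $0\le t\le T$, the matrix $\Gamma$ is bounded and Lipschitz, with computable constants.

Given $y$ with $\int(1+|y|^2)dt\le\Theta$, divide $[0,T]$ into $N$ intervals that each carry at most $\Theta/N$ of this integral. On each interval, the mean of $\mu(y)$ lies in the convex hull of $\mu(V)$. By Carathéodory's theorem, a step function with at most $D+1$ steps has the same integral of $\mu$ there. For either control, the increment of $\xi$ over the interval is $\Gamma\int\mu(y)dt+O(N^{-2})$, with $\Gamma$ evaluated at the start of the interval. By the discrete Gronwall inequality, the two final costs differ by $O(1/N)$, with a computable constant.

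Finally, parametrize step functions with $N(D+1)$ steps by durations $\sigma_i^2$ and values $\eta_i/\sigma_i$. The $i$th step acts as the time-one map of the vector field $\Gamma(\xi)\,\sigma_i^2\mu(\eta_i/\sigma_i)$, which is polynomial in $(\sigma_i,\eta_i)$. The cost therefore extends to a computable function on the compact set

$$\sum_i\sigma_i^2=T,\qquad\sum_i|\eta_i|^2\le\Theta.$$

The points with all $\sigma_i\ne0$ represent true step functions and are dense in this set. The minimum of the extended cost thus lies between $I$ and $I+O(1/N)$. It is computable, which proves Theorem 3(b). ∎
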